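# Optimal Convergence of Nonconvex Federated Learning with Heterogeneous Differential Privacy under Bounded Gradient Diversity

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Institutions that train a model together rarely agree on a privacy budget. For this setting, Liu, Lou, Xiong, Liu and Meng proposed Projected Federated Averaging (PFA). They bounded a low-dimensional projection of its gradient, assuming smoothness, bounded variance, and gradient diversity at most $\lambda$.

We determine how small the *full* gradient can be made under the same assumptions. If client $m$ has $N_m$ records, weight $w_m$ and budget $\epsilon_m$, the answer depends on the effective budget

$$B_\lambda=\min\Big\{\sum_m N_m^2\min(\epsilon_m,\epsilon_m^2)\,c_m^4:\ \sum_m w_mc_m=1,\ \sum_m w_mc_m^2\le\lambda\Big\}.$$

In dimension $p$, we give an algorithm with gradient norm $\tilde O((p/B_\lambda)^{1/6})$ and no error floor from clipping or reweighting. In high dimension we prove a matching lower bound, up to a logarithm and an arbitrarily small relative increase of $\lambda$. When no client is dominant, it covers interactive black-box protocols that perform superpolynomially many noiseless local steps.

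## 1 INTRODUCTION

In cross-silo federated learning (FL), each institution protects its records with differential privacy (DP) at a level of its own choice. "Public" clients with generous budgets send accurate updates, and "private" clients send noisy ones. Relying on the former reduces noise but may bias the model.

Liu et al. [1] formalized this problem and proposed projecting private updates onto a subspace $V$ computed from public updates. Their convergence theorem [1, Theorem 3] controls $\|VV^\top\nabla\mathcal L\|$, which can be small far from any stationary point. Later analyses control the full gradient but retain additive error terms [2, 3]. This leaves a basic question: *given the budgets and the diversity of the clients, what gradient norm is achievable?*

**Contributions.**

1. We identify the effective budget $B_\lambda$. Its minimizer determines both the aggregation weights and the clipping thresholds, and gives full-gradient convergence under the assumptions of [1] (Theorem 2).
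2. We prove a matching lower bound (Theorem 3), which is our main result. To our knowledge, no tight stationarity bound was known for nonconvex FL with heterogeneous record-level budgets.
3. We locate the limit of projection. Let private clients hold a share $\pi$ of the data. If $\lambda\pi<1$, their noise need not be multiplied by $p$ (Theorem 4). If $\lambda\pi>1$, even unlimited public budgets improve the worst-case rate by only a constant factor (Section 5).

**Organization.** Section 2 discusses earlier work and Section 3 fixes the model. Section 4 gives the methods and theorems, Section 5 evaluates the bounds for two privacy tiers, and Section 6 concludes. The appendices contain the convergence and lower-bound proofs.

## 2 RELATED WORK

### 2.1 Private Nonconvex Learning

Write $\varphi=p/(N\epsilon)^2$ for one dataset of size $N$. Noisy gradient descent reaches gradient norm $\tilde O(\varphi^{1/4})$ for bounded gradients [6]. Das et al. [7] obtain $\tilde O(\varphi^{1/6})$ under a second-moment condition on Lipschitz constants. The exponents in our upper bound are therefore familiar. What is new is the dependence on budgets and diversity, together with optimality.

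Variance reduction gives exponent $1/3$, both centrally [5] and in FL with equal budgets [4]. It needs every record's loss to be smooth and Lipschitz, which [1] does not assume. Theorem 3 excludes this exponent under the assumptions of [1]. The lower bounds in [4, 5] have exponent $1/2$, the cost of estimating one mean.

### 2.2 Heterogeneous Differential Privacy

Malekmohammadi et al. [2] weight clients by their estimated noise levels. Xu et al. [3] optimize client selection, and their nonconvex bound has a nonvanishing selection-bias term. Minimax results are known for nonparametric regression [8] and for strongly convex estimation with identically distributed clients [9].

### 2.3 Projection and Proof Techniques

Zhou et al. [10] showed that projection replaces $p$ by the rank in the noise term, and Theorem 4 uses their idea. Our weights follow the least-favorable-signal argument for robust matched filters [18].

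The lower bound draws on the following ideas:

- randomly rotated chains with bounded inputs [11], and noise confined to the current link [12];
- dividing a hard function between machines [13];
- charging information for each of many hidden vectors, as Menart and Nikolov [14] do for convex losses;
- fingerprinting [15], and placing the signal in rare large records [17];
- bounding the Fisher information of a private transcript [8] and adding it across interacting parties [16].

Our addition is a chain in which every link forces private communication, whatever the clients compute locally, while the diversity constraint holds at every point.

## 3 PRELIMINARIES

### 3.1 Federated Learning

Client $m\in[M]$ holds $N_m$ records with differentiable losses $\ell_{m,i}:\mathbb R^p\to\mathbb R$, whose average is $\mathcal L_m$. The objective is $\mathcal L=\sum_mw_m\mathcal L_m$, where $w_m>0$ and $\sum_mw_m=1$. Write $g_m=\nabla\mathcal L_m$ and $g=\nabla\mathcal L$. Training starts at $0$, and $\mathcal L(0)-\inf\mathcal L\le\Delta$.

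The following are the assumptions of [1], with the second written for batch size one. They hold at every point.

**ASSUMPTION 1.** $g$ is $L$-Lipschitz.

**ASSUMPTION 2.** For every $m$, $\frac1{N_m}\sum_i\|\nabla\ell_{m,i}-g_m\|^2\le C_1\|g_m\|^2+\kappa^2$.

**ASSUMPTION 3.** $\sum_mw_m\|g_m\|^2\le\lambda\|g\|^2$, where $\lambda\ge1$.

We also treat the stronger **Assumption 2′**, that $\|\nabla\ell_{m,i}\|\le\kappa$. Set $r=2$ under Assumption 2 and $r=1$ under Assumption 2′. Let $\mathcal F_r(\lambda)$ be the corresponding class of instances.

### 3.2 Differential Privacy

A *protocol* exchanges a bounded number of messages, in an order determined by the earlier messages. The transcript $\Pi$ contains all messages, including the output $\hat x$.

**Definition 1 (FL-HDP, after [1]).** A protocol is FL-HDP if, for every $m$, its transcript is $(\epsilon_m,\delta_m)$-DP under replacement of one record of client $m$.

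**Definition 2 (Black-box protocol).** On its turn, a client may adaptively query points. Each query returns the values and gradients of all its losses at that point, and the client has no other access to its records. The queries need not be private or disclosed. We write $Q$ for a bound on their total number.

We use three facts about zero-concentrated DP (zCDP) [19]. Adding $\mathcal N(0,\sigma^2I)$ to a query of sensitivity $s$ is $s^2/(2\sigma^2)$-zCDP. The parameters add under adaptive composition. Finally, $\rho$-zCDP implies $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP.

## 4 PROPOSED METHODS

### 4.1 The Effective Budget

Put $e_m=\min(\epsilon_m,\epsilon_m^2)$, $b_m=N_m^2e_m$ and $\Lambda=\max\{1,\max_m\log(1/\delta_m)\}$.

**Definition 3.** The effective budget is

$$B_\lambda=\min_{c\in\mathcal C_\lambda}\sum_mb_mc_m^{2r},\qquad \mathcal C_\lambda=\Big\{c\in\mathbb R^M:\sum_mw_mc_m=1,\ \sum_mw_mc_m^2\le\lambda\Big\}.$$

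Here $c_m$ is the multiple of the global gradient that client $m$ sees. The worst instance moves the signal toward small budgets as far as diversity permits.

From now on, $c$ denotes the unique minimizer. It is nonnegative, since removing negative entries and renormalizing would preserve feasibility and lower the objective. Define $a_m=b_mc_m^{2r-1}/B_\lambda$. First-order optimality on the convex set $\mathcal C_\lambda$ gives

$$\sum_ma_mc'_m\ \ge\ \sum_ma_mc_m=1\qquad\text{for all }c'\in\mathcal C_\lambda.\tag{1}$$

### 4.2 AlignAvg: Averaging Against the Worst Alignment

Let $\mu=\lambda\sum_ma_m^2/w_m$. By (1) and Cauchy–Schwarz, $\mu\ge1$. Set

$$\alpha_*=\Big(\frac{72\,\Lambda L\Delta\,\kappa^{2r}p}{B_\lambda}\Big)^{\frac1{2r+2}},\qquad \eta=\frac1{16L\mu},\qquad R=\Big\lceil\frac{\Delta}{\eta\alpha_*^2}\Big\rceil .$$

**Algorithm 1 (AlignAvg).** Clients with $c_m=0$ stay silent. Starting from $x_0=0$, repeat for $t=0,\dots,R-1$:

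1. Client $m$ clips each record gradient at $x_t$ to norm $K_m=\kappa^r/(c_m\alpha_*)^{r-1}$.
2. It sends $\hat g_m$, the average of the clipped gradients plus $\mathcal N(0,\sigma_m^2I)$, where $\sigma_m^2=18\Lambda RK_m^2/b_m$.
3. The server sets $x_{t+1}=x_t-\eta\sum_ma_m\hat g_m$.

The output $\hat x$ is uniform on $x_0,\dots,x_{R-1}$.

**Privacy Analysis.**

**THEOREM 1.** *AlignAvg is FL-HDP.*

PROOF. Each release has sensitivity $2K_m/N_m$. Hence the transcript is $e_m/(9\Lambda)$-zCDP for client $m$. Conversion gives a DP parameter of at most $e_m/9+\frac23\sqrt{e_m}\le\epsilon_m$. ∎

**Convergence Analysis.** Let $\alpha_0=\kappa^2\min_mw_m/\big(2(1+C_1)\lambda\sqrt{L\Delta}\big)$ if $r=2$, and $\alpha_0=\infty$ if $r=1$. The next theorem is proved in Appendix A.

**THEOREM 2.** *Suppose $\alpha_*^2\le L\Delta$. On every instance in $\mathcal F_r(\lambda)$, there is an event $\mathcal E$ of probability at least $1-(\alpha_*/\alpha_0)^2$ such that*

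$$\mathbb E\Big[\mathbf 1_{\mathcal E}\,\frac1R\sum_{t<R}\|\nabla\mathcal L(x_t)\|^2\Big]\le4\alpha_*^2 .$$

*In particular, $\|\nabla\mathcal L(\hat x)\|\le4\alpha_*$ with probability at least $3/4-(\alpha_*/\alpha_0)^2$.*

**Remark 1.** The bound printed in [1, Theorem 3] has no privacy-noise term of first order in the step size. That variance is dropped at step ③ of Eq. (32) in its supplement. As a result, the printed bound can be driven to zero at fixed budgets. Theorem 3 below shows that no bound on the full gradient can behave this way.

### 4.3 A Matching Lower Bound

**THEOREM 3.** *For every $\gamma\in(0,1]$ there is a constant $C=C(\gamma)$ with the following property. Consider a black-box FL-HDP protocol with at most $Q$ queries, and suppose that at least one of these holds:*

*(a) $w_mc_m\le\gamma/20$ for all $m$;*

*(b) the query points are determined by the transcript.*

*Let $\alpha>0$ satisfy, for all $m$,*

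$$\alpha\le\frac{\sqrt{L\Delta}}C,\quad \alpha c_m\le\frac\kappa C,\quad N_m\ge\Big(\frac\kappa\alpha\Big)^r,\quad p\ge C\,\frac{L\Delta}{\alpha^2}\log(QMp),\quad\delta_m\le\frac{e_m}{p^2}.\tag{2}$$

*If $r=1$, assume also that $L\Delta\le\kappa^2$. If*

$$\alpha\le\Big(\frac{L\Delta\,\kappa^{2r}p}{C\,B_\lambda}\Big)^{\frac1{2r+2}},\tag{3}$$

*then on some instance in $\mathcal F_r((1+\gamma)\lambda)$ the protocol has $\Pr[\|\nabla\mathcal L(\hat x)\|>\alpha]\ge1/2$.*

The proof is in Appendix B. The right side of (3) differs from $\alpha_*$ only by a constant and the factor $\Lambda^{1/(2r+2)}$.

**Remark 2.** Condition (a) does not restrict the protocol. It holds for all budgets when $\max_mw_m\le\gamma^2/(400\lambda)$, because $w_mc_m\le\sqrt{w_m\lambda}$. Condition (b) allows any number of clients. It covers PFA and PFA+, whose privacy accounting permits the local iterates to be added to the transcript.

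**Remark 3.** The regime (2) is broad. Take $r=2$ and $N_m=N\to\infty$, with $M$, the weights, the $\epsilon_m$ and the problem constants fixed. Let $\delta_m=N^{-4}$ and $p=N^s$ with $1/2<s<2$. Then (2) holds at the threshold in (3), even for $Q=\exp(N^{s'})$ with small $s'>0$.

### 4.4 A Projected Variant

Designate $k\le p$ clients as public, and let the others have total weight $\pi\in(0,1)$.

**Algorithm 2.** Clip at $\kappa$ and set $\sigma_m^2=36\Lambda R\kappa^2/b_m$. In each of $R$ rounds:

1. Each public client sends $\hat g_m=g_m+\mathcal N(0,\sigma_m^2I_p)$. The server broadcasts an orthonormal basis $V$ of the span of these vectors.
2. Every client sends the $k$ numbers $v_m=V^\top g_m+\mathcal N(0,\sigma_m^2I_k)$.
3. The server sets $x_{t+1}=x_t-L^{-1}V\sum_mw_mv_m$.

**THEOREM 4.** *Algorithm 2 is FL-HDP. On $\mathcal F_1(\lambda)$ it satisfies*

$$\frac{1-\lambda\pi}{1-\pi}\cdot\frac1R\sum_{t<R}\mathbb E\|\nabla\mathcal L(x_t)\|^2\le\frac{2L\Delta}R+k\sum_mw_m^2\sigma_m^2+\frac p{(1-\pi)^2}\sum_{m\text{ public}}w_m^2\sigma_m^2 .$$

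When $\lambda\pi<1$, this controls the full gradient, and the private noise is multiplied by $k$ rather than $p$. The proof is in Appendix A.

## 5 EVALUATION

We evaluate the bounds analytically and report no experiments. Suppose $b_m/w_m$ is constant within each of two tiers and is larger in the public tier. Let $b_{\rm pub}$ and $b_{\rm pri}$ be the tier totals of $b_m$, and put $\varrho=\sqrt{(\lambda-1)\pi/(1-\pi)}$.

By Jensen's inequality, $c$ is constant on each tier. Write its values as $1-s$ and $1+s(1-\pi)/\pi$. The diversity constraint becomes $|s|\le\varrho$, and the minimizer has $0\le s\le\min(1,\varrho)$. Therefore

$$b_{\rm pub}(1-\varrho)_+^{2r}+b_{\rm pri}\ \le\ B_\lambda\ \le\ b_{\rm pub}(1-\varrho)_+^{2r}+\pi^{-2r}b_{\rm pri}.$$

Note that $\varrho<1$ exactly when $\lambda\pi<1$. Fix $\pi$ and $\lambda>1$ with $\lambda\pi\ne1$. For small $\gamma$ we have $B_{\lambda/(1+\gamma)}\asymp B_\lambda$, so the slack in Theorem 3 costs only a constant. Under its hypotheses, the optimal rates are as follows.

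| Regime | Bounded variance | Bounded gradients |
|---|---|---|
| $\lambda\pi<1$ | $\tilde\Theta\big((p/b_{\rm pub})^{1/6}\big)$ | $\tilde\Theta\big((p/b_{\rm pub})^{1/4}\big)$ |
| $\lambda\pi>1$ | $\tilde\Theta\big((p/b_{\rm pri})^{1/6}\big)$ | $\tilde\Theta\big((p/b_{\rm pri})^{1/4}\big)$ |

**The effect of weighting.** Dropping the diversity constraint from Definition 3 gives the usual weights $a_m=w_m$ and a budget of order $b_{\rm pri}$. In the first row, AlignAvg improves on that guarantee by the unbounded factor $(b_{\rm pub}/b_{\rm pri})^{1/(2r+2)}$.

**The effect of projection.** With $R$ tuned, Algorithm 2 attains the bounded-gradient rate in the first row whenever $b_{\rm pri}\ge(k/p)b_{\rm pub}$. In the second row, no choice of subspace removes the factor $p$ from the private clients' cost in the worst case. For the 90% private share used in [1], the transition is at $\lambda=10/9$.

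## 6 CONCLUSION

Under the assumptions of [1], one convex program determines the weights, the clipping thresholds and the optimal convergence rate. The lower bound is limited to black-box protocols in the regime (2), and it enlarges $\lambda$ by a factor $1+\gamma$. AlignAvg needs the problem constants and uses full local gradients in every round. Adapting to an unknown $\lambda$ and minimizing the number of rounds are left open.

## REFERENCES

[1] J. Liu, J. Lou, L. Xiong, J. Liu, and X. Meng. Projected federated averaging with heterogeneous differential privacy. *PVLDB*, 15(4), 2022.

[2] S. Malekmohammadi, Y. Yu, and Y. Cao. Noise-aware algorithm for heterogeneous differentially private federated learning. *ICML*, 2024.

[3] R. Xu, Y.-J. A. Zhang, and J. Huang. Tackling privacy heterogeneity in differentially private federated learning. arXiv:2602.22633, 2026.

[4] A. Lowy, A. Ghafelebashi, and M. Razaviyayn. Private non-convex federated learning without a trusted server. *AISTATS*, 2023.

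[5] R. Arora, R. Bassily, T. González, C. Guzmán, M. Menart, and E. Ullah. Faster rates of convergence to stationary points in differentially private optimization. *ICML*, 2023.

[6] D. Wang, M. Ye, and J. Xu. Differentially private empirical risk minimization revisited: Faster and more general. *NeurIPS*, 2017.

[7] R. Das, S. Kale, Z. Xu, T. Zhang, and S. Sanghavi. Beyond uniform Lipschitz condition in differentially private optimization. *ICML*, 2023.

[8] T. T. Cai, A. Chakraborty, and L. Vuursteen. Optimal federated learning for nonparametric regression with heterogeneous distributed differential privacy constraints. arXiv:2406.06755, 2024.

[9] A. Auddy, X. Peng, and S. Paul. Statistical limits and efficient algorithms for differentially private federated learning. arXiv:2605.18656, 2026.

[10] Y. Zhou, S. Wu, and A. Banerjee. Bypassing the ambient dimension: Private SGD with gradient subspace identification. *ICLR*, 2021.

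[11] Y. Carmon, J. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.

[12] Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 2023.

[13] Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. *NeurIPS*, 2015.

[14] M. Menart and A. Nikolov. On the gradient complexity of private optimization with private oracles. arXiv:2511.13999, 2025.

[15] C. Dwork, A. Smith, T. Steinke, J. Ullman, and S. Vadhan. Robust traceability from trace amounts. *FOCS*, 2015.

[16] L. P. Barnes, W.-N. Chen, and A. Özgür. Fisher information under local differential privacy. arXiv:2005.10783, 2020.

[17] R. F. Barber and J. Duchi. Privacy and statistical risk: Formalisms and minimax bounds. arXiv:1412.4451, 2014.

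[18] S. Verdú and H. V. Poor. On minimax robustness: A general approach and applications. *IEEE Transactions on Information Theory*, 1984.

[19] M. Bun and T. Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. *TCC*, 2016.

# Supplementary Material

## A PROOFS FOR THE CONVERGENCE ANALYSIS

### A.1 Main Proof for Theorem 2

Write $\alpha=\alpha_*$. Where $g\ne0$, Assumption 3 places $c'_m=\langle g_m,g\rangle/\|g\|^2$ in $\mathcal C_\lambda$. By (1) and Cauchy–Schwarz,

$$\Big\langle\sum_ma_mg_m,\,g\Big\rangle\ge\|g\|^2,\qquad\Big\|\sum_ma_mg_m\Big\|^2\le\mu\|g\|^2 .$$

**Clipping bias.** Let $G=2\sqrt{L\Delta}\,\alpha_0/\alpha$, and suppose $\|g\|\le G$. For $r=1$, clipping has no effect. For $r=2$, clipping a vector $v$ at level $K$ moves it by $(\|v\|-K)_+\le\|v\|^2/(4K)$. The aggregate bias is thus at most

$$\sum_ma_mc_m\,\frac{\alpha\big((1+C_1)\|g_m\|^2+\kappa^2\big)}{4\kappa^2}\le\frac{\|g\|+\alpha}4 .$$

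Here we used $\sum_ma_mc_m=1$ and $\|g_m\|^2\le\lambda\|g\|^2/w_m$. Hence the conditional mean $\bar v$ of the aggregate satisfies

$$\langle\bar v,g\rangle\ge\tfrac58\|g\|^2-\tfrac18\alpha^2,\qquad\|\bar v\|^2\le4\mu(\|g\|^2+\alpha^2).$$

**Noise.** The total variance of the aggregate is

$$\nu=p\sum_ma_m^2\sigma_m^2=18\Lambda Rp\,\kappa^{2r}\alpha^{2-2r}/B_\lambda .$$

Since $\eta R\le2\Delta/\alpha^2$, the definition of $\alpha$ gives $L\eta\nu\le\alpha^2/2$.

**Descent.** Whenever $\|g(x_t)\|\le G$, smoothness gives

$$\mathbb E[\mathcal L(x_{t+1})\mid x_t]\le\mathcal L(x_t)-\eta\langle\bar v,g\rangle+\tfrac{L\eta^2}2(\|\bar v\|^2+\nu)\le\mathcal L(x_t)-\tfrac\eta2\|g(x_t)\|^2+\tfrac\eta2\alpha^2 .$$

Let $\tau$ be the first $t$ with $\|g(x_t)\|>G$, capped at $R$. Summing up to $\tau$ yields

$$\mathbb E[\mathcal L(x_\tau)-\inf\mathcal L]+\tfrac\eta2\,\mathbb E\sum_{t<\tau}\|g(x_t)\|^2\le2\Delta .$$

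Take $\mathcal E=\{\tau=R\}$. The expectation bound follows from $\eta R\ge\Delta/\alpha^2$. Smoothness also gives $\|g\|^2\le2L(\mathcal L-\inf\mathcal L)$, so $\Pr[\tau<R]\le4L\Delta/G^2=(\alpha/\alpha_0)^2$. The last claim is Markov's inequality. ∎

### A.2 Main Proof for Theorem 4

Privacy follows as in Theorem 1, with at most $2R$ releases per client. Given $x_t$ and $V$, smoothness shows that the expected decrease of $\mathcal L$ is at least

$$\frac1{2L}\Big(\|V^\top g\|^2-k\sum_mw_m^2\sigma_m^2\Big).$$

Let $g_{\rm pub}$, $g_{\rm pri}$ and $\hat g_{\rm pub}$ be the $w$-weighted averages within the two sets of clients. Assumption 3 and Jensen's inequality give

$$(1-\pi)\|g_{\rm pub}-g\|^2+\pi\|g_{\rm pri}-g\|^2\le(\lambda-1)\|g\|^2 .$$

The left side equals $\frac{1-\pi}\pi\|g_{\rm pub}-g\|^2$. Since $\hat g_{\rm pub}$ lies in the span of $V$, taking expectations given $x_t$ gives

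$$\mathbb E\|V^\top g\|^2\ge\|g\|^2-\mathbb E\|g-\hat g_{\rm pub}\|^2\ge\frac{1-\lambda\pi}{1-\pi}\|g\|^2-\frac p{(1-\pi)^2}\sum_{m\text{ public}}w_m^2\sigma_m^2 .$$

Summing over the rounds proves the theorem. ∎

## B PROOF FOR THE LOWER BOUND

The hard instance has $T\asymp L\Delta/\alpha^2$ stages. To leave a stage, some client must open a *gate*, which reveals the next *key*. The *hint* that opens a client's gate is held only in noisy records, and in case (a) only by other clients. Every stage therefore consumes privacy budget.

### B.1 Notation

Below, $C$ denotes constants that depend only on $\gamma$. Put $\theta=\gamma/20$. We first choose a small $\zeta\in(0,1/2]$ in Lemma 2, then large constants $C_2$ and $C_3$, and finally the constant of the theorem. Let $T=\lfloor L\Delta/(C_3\alpha^2)\rfloor$. By (2), $T\ge1$.

**Groups.** In case (a), partition the clients greedily into groups $G_1,\dots,G_J$ with $\sum_{m\in G_j}w_mc_m\le\theta$. Two consecutive groups together exceed $\theta$, so $J\le2/\theta+1$. Let $H_j=\{m\notin G_j:c_m\ge\theta\}$.

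In case (b), take $J=1$, $G_1=[M]$ and $H_1=\{m:c_m\ge\theta\}$. In both cases,

$$1-2\theta\le\sum_{m\in H_j}w_mc_m\le1.\tag{4}$$

Write $j(m)$ for the group of client $m$.

**Blocks.** Split $x$ into blocks $x^0,\dots,x^J$ of dimension $d=\lfloor p/(J+1)\rfloor$, ignoring leftover coordinates. By (2), $d/(T\log(QMp))$ is as large a constant as we need.

Let $R_0=6\sqrt T$ and $R_1=\dots=R_J=1$. Fix a smooth concave $\chi$ with $\chi(s)=s$ on $[0,1]$ and $\chi=3/2$ on $[2,\infty)$. Define

$$z^j=R_j\,\chi\Big(\frac{\|x^j\|}{R_j}\Big)\frac{x^j}{\|x^j\|},\qquad\Omega(x)=\sum_{j=0}^J\int_0^{(\|x^j\|-2R_j)_+}\min(1,s)\,ds,$$

with $z^j=0$ at $x^j=0$. The Jacobian $D_j$ of $z^j$ is symmetric, has norm at most $1$, and is $C/R_j$-Lipschitz. With $s=\|x^j\|/R_j$, its radial eigenvalue is $\chi'(s)$ and its other eigenvalues are $\chi(s)/s$. Its range is therefore orthogonal to block $j$ of $\nabla\Omega$. Moreover,

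$$|\langle v,z^j\rangle|\le\tfrac12R_j\|v\|\quad\Longrightarrow\quad\|D_jv\|\ge0.4\|v\|\ \text{ or }\ \|\nabla\Omega\|\ge1.\tag{5}$$

Indeed, $D_j=I$ for $s\le1$, and $\|\nabla\Omega\|\ge1$ for $s\ge3$. In between, the nonradial part of $v$ has norm at least $\frac{\sqrt3}2\|v\|$, and $\chi(s)/s\ge\frac12$.

**Scalar functions.** We use three functions.

- The switch is $q(y)=\sin^2\min\{(|y|-1)_+,\pi/2\}$, where $\pi$ is now the circle constant. It satisfies $(q')^2=4q(1-q)$.
- The gate $\Gamma:\mathbb R\to[0,1]$ is smooth. It vanishes on $[-\frac18,\frac18]$ and equals $1$ outside $(-\frac14,\frac14)$.
- The ramp $\phi$ is smooth. It equals $y$ on $[-2,2]$ and has derivative zero outside $[-3,3]$.

### B.2 Construction

Draw a uniformly random orthonormal family of keys $k_1,\dots,k_T\in\mathbb R^d$, and put $y_t=\langle k_t,z^0\rangle$. Let $I_0=1$, and let $I_1,\dots,I_T$ be independent Bernoulli variables with means $q(y_t)$. The probability that $t$ is the last index with $I_t=1$ is

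$$\omega_t=\Pr[I_t=1]\prod_{s>t}(1-q(y_s)).$$

For $0\le t<T$ and $j\in[J]$, independently draw a hint $u_{t,j}$ uniformly from $[-d^{-1/2},d^{-1/2}]^d$. Let $\Theta$ collect all keys and hints.

A client with $c_m\ge\theta$ has

$$n_m=\big\lceil N_m(C_2\alpha c_m/\kappa)^r\big\rceil$$

*informative* records. By (2), $2\zeta^{-4}\le n_m\le N_m$ and $n_m\le2N_m(C_2\alpha c_m/\kappa)^r$. The other clients have $n_m=0$.

Informative record $i$ carries a vector $Z_{m,i,t,j}\in\{\pm d^{-1/2}\}^d$ with mean $u_{t,j}$, for each $t$ and each $j$ with $m\in H_j$. All coordinates of all these vectors are independent given $\Theta$. Let $\bar Z_{m,t,j}$ be their average over $i$. Define

$$h_{m,t}=c_m\sum_{j:\,m\in H_j}\langle\bar Z_{m,t,j},z^j\rangle+\zeta\,\Gamma\big(\langle u_{t,j(m)},z^{j(m)}\rangle\big)\,\phi(y_{t+1}),\qquad h_{m,T}=0,$$

$$F_m=\frac1\zeta\,\Omega-\frac1\zeta\sum_{t=1}^T\operatorname{sgn}(y_t)\,q(y_t)-\sum_{t=0}^T\omega_t\,h_{m,t},\qquad F=\sum_mw_mF_m .$$

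The unscaled loss of a record is $F_m$ with $\bar Z_{m,t,j}$ replaced by $(N_m/n_m)Z_{m,i,t,j}$ if the record is informative, and by $0$ otherwise. These losses average to $F_m$.

Let $\mathcal G$ be the event that $\|u_{t,j}\|\ge\frac12$ and $\|\bar Z_{m,t,j}-u_{t,j}\|\le\zeta^2$ for all indices. Each squared norm is an average of $d$ independent variables in $[0,4]$. The respective means are $1/3$ and at most $1/n_m\le\zeta^4/2$. Hoeffding's inequality and a union bound give $\Pr[\mathcal G]\ge7/8$.

### B.3 Main Proof for Theorem 3

**The instance is admissible.** Replace each loss $f(x)$ by $\lambda_1\lambda_2f(x/\lambda_2)$, where $\lambda_1=4\alpha/\zeta$ and $\lambda_2=C\lambda_1/L$. We continue to describe points in unscaled coordinates.

On $\mathcal G$, Lemma 2 gives $L$-smoothness, diversity at most $(1+\gamma)\lambda$, and an initial gap of at most $C\alpha^2T/L\le\Delta$. It also gives $\|\nabla\mathcal L\|>\alpha$ wherever $|y_T|\le1$.

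A client's records differ only in their hint terms. By Lemma 1, the scaled hint term of an informative record has gradient norm at most $C\alpha c_mN_m/n_m$.

- For $r=2$, the variance is at most $(C\alpha c_m)^2N_m/n_m\le\kappa^2$ when $C_2$ is large.
- For $r=1$, the hint gradient is at most $\kappa/2$ when $C_2$ is large. The rest of the gradient is at most $C\alpha\sqrt T\le\kappa/2$ when $C_3$ is large, since $L\Delta\le\kappa^2$.

So on $\mathcal G$ the instance lies in $\mathcal F_r((1+\gamma)\lambda)$.

**Every stage is passed.** Suppose the protocol achieves $\|\nabla\mathcal L(\hat x)\|\le\alpha$ with probability above $1/2$ on every such instance. Then its output has $|y_T|>1$ with probability at least $7/16$.

Let $O_{t,j}$ be the event that some client in $G_j$ queries a point with $|\langle u_{t,j},z^j\rangle|\ge1/8$. Lemma 3 gives $\sum_j\Pr[O_{t,j}]\ge1/4$ for every $t<T$.

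**Passing the stages needs budget.** Let $W_m\in\mathbb R^{TJd}$ have block $\sum_i(Z_{m,i,t,j}-u_{t,j})$ at position $(t,j)$ if $m\in H_j$, and zero otherwise. Put $S_m=\mathbb E[W_m\mid\Theta,\Pi]$. Concatenate the vectors $f_{t,j}$ of Lemma 4 into $\mathbf f$. Then $\|\mathbf f\|^2\le9TJ/4$, and

$$\mathbb E\Big\langle\mathbf f,\sum_mW_m\Big\rangle\ge T\Big(\frac1{32}-\frac{80J\log(Qp)}d\Big)\ge\frac T{64}.$$

We may replace $W_m$ by $S_m$ in this expectation. In case (b), $\mathbf f$ is a function of $(\Theta,\Pi)$. In case (a), $f_{t,j}$ is a function of $(\Theta,\Pi)$ and of the records and coins of $G_j$. These are conditionally independent of $W_m$ for $m\in H_j$, by Lemma 5.

Cauchy–Schwarz and Lemmas 5 and 6 now give

$$\Big(\frac T{64}\Big)^2\le\frac{9TJ}4\sum_m\mathbb E\|S_m\|^2\le\frac{45\,TJ}d\sum_mn_m^2e_m\le\frac{CT}p\Big(\frac\alpha\kappa\Big)^{2r}B_\lambda .$$

Since $T\ge L\Delta/(2C_3\alpha^2)$, we obtain $\alpha^{2r+2}\ge L\Delta\kappa^{2r}p/(CB_\lambda)$. This contradicts (3) when the constant of the theorem is large enough. ∎

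### B.4 Lemmas

The first two lemmas describe the objective. The other four concern the protocol.

**LEMMA 1.** *If $h:\{0,1\}^T\to[-1,1]$, then $y\mapsto\mathbb E\,h(I_1,\dots,I_T)$ has a $10$-Lipschitz gradient. Its gradient has norm at most $4\min(1,\sqrt V)$, where $V=\sum_sq(y_s)(1-q(y_s))$.*

PROOF. For each nondegenerate $I_s$, let $\xi_s$ be its standardization. The $\xi_s$ and their pairwise products are orthonormal. Since $(q')^2=4q(1-q)$, the first partial derivatives are $\pm2\mathbb E[h\xi_s]$ and the mixed ones are $\pm4\mathbb E[h\xi_s\xi_{s'}]$. Both vanish at degenerate indices.

Bessel's inequality bounds the gradient by $2$, and the Frobenius norm of the off-diagonal Hessian by $4\sqrt2$. The diagonal entries are at most $2|q''|\le4$ in absolute value. The gradient is continuous and piecewise smooth, so it is $10$-Lipschitz. Finally, the $s$-th partial derivative is at most $2|q'(y_s)|$ in absolute value, which gives the bound $4\sqrt V$. ∎

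**LEMMA 2.** *For small enough $\zeta=\zeta(\gamma)$, the following hold on $\mathcal G$.*

1. *$F$ is $C$-smooth, and $F(0)-\inf F\le CT$.*
2. *$\sum_mw_m\|\nabla F_m\|^2\le(1+\gamma)\lambda\|\nabla F\|^2$ everywhere.*
3. *$\|\nabla F\|>\zeta/4$ wherever $|y_T|\le1$.*

PROOF. As a function of $z$, each $h_{m,t}$ and its first two derivatives are bounded by $C_0J(1+c_m)$, where $C_0$ is absolute. By Lemma 1 and the product rule, $F-\Omega/\zeta$ is $C$-smooth in $z$. Its gradient is at most $C\sqrt T$ in block $0$ and at most $C$ in the other blocks. Since $D_j$ is $C/R_j$-Lipschitz and $\Omega$ is $C$-smooth, $F$ is $C$-smooth in $x$. Also $F(0)=0$ and $F\ge-T/\zeta-C$. This proves (1).

*Reference vectors.* Fix $x$. Let $t$ be the last index with $q(y_t)>1/2$, or $0$ if there is none. Rounding each $I_s$ to its likelier value shows that $1-\omega_t\le2V$. If $t<T$, then $|y_{t+1}|<2$.

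Call the stage *open* if $t<T$ and $\Gamma(\langle u_{t,j},z^j\rangle)=1$ for all $j$. Placing each vector in its own block, set

$$v=\frac1\zeta\sum_s|q'(y_s)|\,k_s+\zeta\,\mathbf 1_{\rm open}\,k_{t+1},\qquad P=D_0v-\frac1\zeta\nabla\Omega,\qquad U_j=D_ju_{t,j},$$

with $U_j=0$ if $t=T$. The vectors $D_0v,\nabla\Omega,U_1,\dots,U_J$ are mutually orthogonal. Define

$$E^2=\|P\|^2+\sum_j\|U_j\|^2,\qquad A_m=P+c_m\sum_{j:\,m\in H_j}U_j .$$

*Lower bounds on $E$.* The coefficients of $v$ are sums of nonnegative terms, and they vanish unless $|y_s|\le3$. Hence $\|v\|\ge2\sqrt V/\zeta$ and $|\langle v,z^0\rangle|\le3\sqrt T\|v\|=R_0\|v\|/2$. By (5), $E\ge\min(1/\zeta,\,0.4\|v\|)$, and so

$$\min(1,\sqrt V)\le2\zeta E.\tag{6}$$

If the stage is open, then $\|v\|\ge\zeta$, so $E\ge0.4\zeta$. If $t<T$ and the stage is not open, some $j$ has $|\langle u_{t,j},z^j\rangle|<\frac14\le\frac12\|u_{t,j}\|$. Then (5) gives $E\ge1/5$. Thus $E\ge0.4\zeta$ whenever $t<T$.

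*Errors.* Differentiating $F_m$ gives

$$-\nabla F_m-A_m=\sum_sh_{m,s}\nabla\omega_s+\sum_s\omega_s(\nabla h_{m,s}-\nabla h_{m,t})+\Big[\nabla h_{m,t}-c_m\!\sum_{j:\,m\in H_j}\!U_j-\zeta\mathbf 1_{\rm open}D_0k_{t+1}\Big].$$

The first two sums each have norm at most $4C_0J(1+c_m)\min(1,\sqrt V)$. For the first this is Lemma 1, and for the second it follows from $1-\omega_t\le\min(1,2V)$.

The bracket vanishes if $t=T$. Otherwise its hint part has norm at most $c_mJ\zeta^2\le2.5c_mJ\zeta E$. Its gate part vanishes when the stage is open, because then $\Gamma'=0$ and $\phi'=1$. When the stage is not open, the gate part is at most an absolute constant times $\zeta$, and $E\ge1/5$.

Together with (6), these bounds make the total error at most an absolute constant times $J\zeta(1+c_m)E$. Choose $\zeta$ so that

$$\|\nabla F_m+A_m\|\le\theta(1+c_m)E .$$

*Conclusion.* Orthogonality, (4) and $c\in\mathcal C_\lambda$ give $\|\sum_mw_mA_m\|\ge(1-2\theta)E$ and $\sum_mw_m\|A_m\|^2\le\lambda E^2$. Therefore

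$$\|\nabla F\|\ge(1-4\theta)E,\qquad\Big(\sum_mw_m\|\nabla F_m\|^2\Big)^{1/2}\le(1+2\theta)\sqrt\lambda\,E .$$

For $\theta\le1/20$ we have $\big(\frac{1+2\theta}{1-4\theta}\big)^2\le1+20\theta$, which proves (2). If $|y_T|\le1$, then $t<T$ and $\|\nabla F\|\ge0.32\zeta$, which proves (3). ∎

**LEMMA 3.** *For each $t<T$, the probability that the output has $|y_T|>1$ while none of $O_{t,1},\dots,O_{t,J}$ occurs is at most $1/8$.*

PROOF. Run the protocol a second time with the same randomness, but with $k_{t+1},\dots,k_T$ replaced by zero. Given this run and $k_1,\dots,k_t$, each removed key is uniform on the unit sphere of a subspace of dimension at least $d/2$.

Since $\|z^0\|\le9\sqrt T$, spherical concentration bounds $\Pr[|\langle k_s,z^0\rangle|\ge1]$ by $2e^{-d/(324T)}$ for each $s>t$ and each query or output of the second run. Hence, with probability at least $7/8$, none of these at most $T(Q+1)$ events occurs.

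At such points, the removed keys enter a client's losses only through its stage-$t$ gate. If no $O_{t,j}$ occurs, this gate and its derivative vanish at every query. The two runs then agree by induction, and the output has $|y_T|<1$. ∎

**LEMMA 4.** *For each $(t,j)$ there is a vector $f_{t,j}$ of norm at most $3/2$, determined by $u_{t,j}$ and the queries of $G_j$, such that*

$$\mathbb E\Big\langle f_{t,j},\sum_{m\in H_j}\sum_i(Z_{m,i,t,j}-u_{t,j})\Big\rangle\ge\frac{\Pr[O_{t,j}]}8-\frac{80\log(Qp)}d .$$

PROOF. Write $u=u_{t,j}$, and let $W$ be the double sum. List $z^j$ and $-z^j$ for each query of $G_j$ in order, and pad with zeros to obtain $v_1,\dots,v_{2Q}$. With $\beta=16\log(Qp)$, define

$$\psi_l=\min\{1,e^{\beta(\langle u,v_l\rangle-1/8)}\},\qquad P_l=\psi_l\prod_{l'<l}(1-\psi_{l'}),\qquad f=\sum_lP_lv_l .$$

We always have $\sum_lP_l\le1$, with equality on $O_{t,j}$. Entries with $\langle u,v_l\rangle<1/16$ have total weight at most $2/p$. Hence

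$$\langle f,u\rangle\ge\tfrac1{16}\mathbf 1_{O_{t,j}}-4/p.\tag{7}$$

Now run the protocol with the same randomness but with gate $(t,j)$ deleted. The two runs make the same queries up to and including the first one that triggers $O_{t,j}$. Later queries have weight zero, so both runs give the same $f$.

In the modified run, the list depends on $u$ only through the vectors $Z_{m,i,t,j}$. Fix these vectors and all other randomness. Then $f$ is Lipschitz in $u$, and almost everywhere

$$\frac{\partial f}{\partial u}=\beta\sum_{l:\,\psi_l<1}P_l\,(v_l-f_{>l})\,v_l^\top ,$$

where $f_{>l}$ is formed in the same way from the entries after $l$. It follows that $\sum_a|\partial f_a/\partial u_a|\le4.5\beta$.

The likelihood $\mathsf p$ of the sign vectors satisfies $(d^{-1}-u_a^2)\,\partial\mathsf p/\partial u_a=W_a\,\mathsf p$. Integrate by parts against the uniform prior. The boundary terms vanish, and

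$$\mathbb E\langle f,W\rangle=2\,\mathbb E\langle f,u\rangle-\sum_a\mathbb E\Big[(d^{-1}-u_a^2)\frac{\partial f_a}{\partial u_a}\Big]\ge2\,\mathbb E\langle f,u\rangle-\frac{4.5\beta}d .$$

Substituting (7) proves the lemma. ∎

**LEMMA 5.** *Given $(\Theta,\Pi)$, the parties' inputs (their records and coins) are independent. Moreover, $\mathbb E\langle S_m,S_{m'}\rangle=0$ for $m\ne m'$.*

PROOF. The inputs are independent given $\Theta$. Each message is a function of the earlier messages and the speaker's input. Conditioning on it therefore preserves independence and changes only the speaker's conditional law.

Thus $S_m$ is the final value of a martingale that starts at zero and moves only when client $m$ speaks. Two such martingales never move at the same step, and increments at different steps are orthogonal. ∎

**LEMMA 6.** $\mathbb E\|S_m\|^2\le20\,n_m^2e_m/d$.

PROOF. Condition on $\Theta$, drop the index $m$, and put $\mathcal I=\mathbb E\|S\|^2$. Let $W^{(i)}$ be the contribution of record $i$ to $W$. Its coordinates are independent and centered, and each lies in an interval of length $2/\sqrt d$. Also $\|W^{(i)}\|\le2\sqrt{TJ}$ and $TJd\le p^2$.

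We have $\mathcal I=\sum_i\mathbb EX_i$, where $X_i=\langle S(\Pi),W^{(i)}\rangle$ and $|X_i|\le4nTJ$. Let $\Pi'$ be the transcript when record $i$ is resampled, and put $X_i'=\langle S(\Pi'),W^{(i)}\rangle$. Then $\Pi'$ has the law of $\Pi$ and is independent of $W^{(i)}$. So $\mathbb EX_i'=0$ and $\mathbb E(X_i')^2\le\mathcal I/d$. By FL-HDP, the laws of $(\Pi,W^{(i)})$ and $(\Pi',W^{(i)})$ satisfy the $(\epsilon,\delta)$ inequality in both directions.

*Case $\epsilon\le1$.* Integrating the positive and negative tails gives

$$\mathbb EX_i\le\sinh(\epsilon)\,\mathbb E|X_i'|+8\delta nTJ .$$

Hence $\mathcal I\le2n\epsilon\sqrt{\mathcal I/d}+8\delta n^2TJ$. Using $\delta\le\epsilon^2/p^2$, we get

$$\mathcal I\le4n^2\epsilon^2/d+16\delta n^2TJ\le20n^2\epsilon^2/d .$$

*Case $\epsilon>1$.* Let $Y=\sqrt d\,(X_i)_+/\|S\|$, with $Y=0$ when $S=0$. Then $Y^2\le4p^2$. Hoeffding's inequality for $\Pi'$, followed by privacy, gives $\Pr[Y^2>s]\le e^{\epsilon-s/2}+\delta$. Since $\delta\le\epsilon/p^2$,

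$$\mathbb EY^2\le2\epsilon+2+4\delta p^2\le8\epsilon .$$

Cauchy–Schwarz now gives $\mathcal I\le n\sqrt{8\epsilon\mathcal I/d}$, that is, $\mathcal I\le8n^2\epsilon/d$. ∎
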